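# How Many Arms Must Be Randomized in Semiparametric Generalized Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic bandits in which a hidden shift, common to all arms, enters inside the link and may depend on the learner's current sampling distribution. We ask how many arms that distribution must cover. For a linear link, two arms per round suffice. For the logistic link, we take features and parameter in the unit ball of $\mathbb R^d$, $d\ge2$, and slopes at least $1/\kappa$. We determine the high-probability minimax regret up to logarithms and factors that depend on the action set. On every finite set of affine dimension $d$, it is $\min\{\kappa\sqrt T,T\}$ with $2$ to $d$ arms per round and $\sqrt T$ with $d+1$. On every convex body, three arms already give $\sqrt T$. Pairs there give $\min\{\kappa^{1/3}\sqrt T,T^{2/3}\}$, although they can achieve $\tilde O(\sqrt T)$ in expectation. No action set of dimension at least two lets pairs beat this high-probability rate, and every power of $\kappa$ between $1/3$ and $1$ occurs on some planar set. In particular, the recent $\kappa$-free guarantee for this model cannot be obtained from pairwise comparisons.

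## 1 Introduction

In a semiparametric generalized linear bandit (SGLB), arm $x$ has mean reward $\mu(\nu_t+x^\top\theta^\star)$ at round $t$. The shift $\nu_t$ is never observed. It is chosen after the learner announces a sampling distribution and before the arm is drawn. Anonymous (2026) introduced this model and the algorithm `LE-SGLB`, whose leading regret term does not depend on the inverse slope $\kappa$ of the link.

`LE-SGLB` randomizes in two ways. Its initialization compares two arms at a time, and its cost there depends on $\kappa$. Its main stage samples from a design that spans all active arms, and its cost there does not. Spanning designs are demanding, since an experimenter may be able to keep only a few variants live at once. For a linear link they are also unnecessary: Kirschner & Krause (2021) obtain $\tilde O(d\sqrt T)$ regret by randomizing between two arms per round. This raises the question we study:

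*Does a $\kappa$-free guarantee require randomizing over many arms at once, and what does a smaller experiment cost?*

We answer it for the logistic link with $\|\theta^\star\|_2\le1$ and $d\ge2$. Call a learner *$m$-sparse* if each of its sampling distributions is supported on at most $m$ arms, and write $\bar\kappa=\min\{\kappa,\sqrt T\}$. The table gives the minimax regret at confidence $1-1/T$ for large $T$, up to logarithms and factors depending on the action set.

| Action set | Arms per round | Minimax regret | With no slope bound |
|---|---|---|---|
| Finite, affine dimension $d$ | $2\le m\le d$ | $\bar\kappa\sqrt T$ | $T$ |
| Finite, affine dimension $d$ | $m\ge d+1$ | $\sqrt T$ | $\sqrt T$ |
| Convex body | $m=2$ | $\bar\kappa^{1/3}\sqrt T$ | $T^{2/3}$ |
| Convex body | $m\ge3$ | $\sqrt T$ | $\sqrt T$ |
| A planar set $\mathcal X_s$, $0<s<1$ | $m=2$ | $\bar\kappa^{(2-s)/(2+s)}\sqrt T$ | $T^{2/(2+s)}$ |

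Our contributions are as follows.

- **An exact threshold for finite sets.** A $\kappa$-free $\sqrt T$ rate is possible if and only if $m\ge d+1$ (Theorem 1). On the simplex with $K$ arms, even $K/2$ arms per round give expected regret $\Omega(\min\{\kappa\sqrt{KT},T\})$.
- **The exact cost of pairs on convex bodies.** At confidence $1-\delta$, with $1/T\le\delta\le1/16$, pairs have minimax regret $\tilde\Theta(\sqrt T\min\{1/\delta,\bar\kappa^{1/3}\})$. The lower bound holds on every action set (Theorem 2). A third arm removes the loss on convex bodies (Theorem 3).
- **All intermediate rates.** For pairs, every power of $\bar\kappa$ between $1/3$ and $1$ occurs (Theorem 4).
- **A requirement on all learners.** Even with unrestricted support, a $\kappa$-free learner must be ready to explore each direction in almost every round (Theorem 5).

## 2 Related Work

**Additive shifts.** Action centering and orthogonalization remove an additive baseline (Greenewald et al., 2017; Krishnamurthy et al., 2018), and Kim et al. (2025) combine them with optimal design. Deterministic learners fail in these models (Krishnamurthy et al., 2018; Zierahn et al., 2026), which settles $m=1$. Kirschner & Krause (2021) observed that orthogonalization generally uses distributions that span $\mathbb R^d$, and replaced them by pairs through a reduction to dueling bandits. We show that no such replacement exists for the logistic link.

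**Shifts inside the link and adversarial scaling.** Anonymous (2026) proves a leading regret of $\tilde O(\sqrt{dT\min\{d,\log K\}})$ after an initialization that assumes a slope bound, and an $\Omega(d\sqrt T)$ lower bound on the hypercube. That lower bound mixes two opposite shifts, which flattens the link and keeps the reward variance constant. We borrow this device, but choose the amount of flattening anew for each announced distribution. Lykouris et al. (2020) multiply all means by an adversarial factor, and note that a deterministic learner is defeated by setting the factor to zero whenever it is about to play the best arm. Our adversary extends this idea to randomized learners and hides when it acts. We know of no earlier bounds for SGLBs in terms of support size.

**Comparisons and regret tails.** Maximum-volume simplices are the affine form of barycentric spanners (Awerbuch & Kleinberg, 2008). Estimating a direction from sign comparisons is a known technique (e.g., Karabag et al., 2021). Our difficulty is to answer each comparison cheaply when it may be nearly tied and the slope is adversarial. High-probability lower bounds for adversarial bandits were developed by Gerchinovitz & Lattimore (2016).

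## 3 Problem Setting

**Notation.** The action set $\mathcal X$ is a compact subset of the unit ball $\mathbb B\subset\mathbb R^d$, $d\ge2$, whose differences span $\mathbb R^d$. Its width along a unit vector $v$ is $\omega(v)=\max_{x,y\in\mathcal X}(x-y)^\top v$, and $\omega_0=\min_v\omega(v)>0$. The letter $c$ denotes positive universal constants, and $C_s$ denotes constants depending only on $s$.

**Model.** Let $\sigma(z)=1/(1+e^{-z})$. A parameter with $\|\theta^\star\|_2\le1$ is fixed in advance. At round $t\le T$:

1. The learner announces a finitely supported distribution $\pi_t$ on $\mathcal X$. It may use fresh randomness to choose $\pi_t$.
2. The environment sees the past and $\pi_t$, and chooses $\nu_t\in\mathbb R$.
3. The learner draws $A_t\sim\pi_t$ and observes $Y_t\sim\mathrm{Bernoulli}(f_t(A_t))$, where $f_t(x)=\sigma(\nu_t+x^\top\theta^\star)$.

The regret is $\mathbf{Regret}(T)=\sum_t[\max_xf_t(x)-f_t(A_t)]$.

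The order of moves is that of Anonymous (2026), and it is essential here. A learner whose pair is hidden from the environment can draw that pair from a spanning design. Sparsity therefore limits the randomness that the environment does not see.

**Definition 1 (Regular instances).** For $\kappa\in[30,\infty]$, an instance is *$\kappa$-regular* if $\sigma'(\nu_t+u)\ge1/\kappa$ for all $t$ and all $|u|\le1$.

This is Assumption 4 of Anonymous (2026), imposed in every round. The case $\kappa=\infty$ imposes nothing. Let $\mathfrak R_m(\delta)$ be the infimum of all $R$ such that some $m$-sparse learner has $\Pr(\mathbf{Regret}(T)>R)\le\delta$ on every $\kappa$-regular instance.

**Slopes and comparisons.** Since $|\sigma''|\le\sigma'$, we have $e^{-|u|}\sigma'(z)\le\sigma'(z+u)\le e^{|u|}\sigma'(z)$. Put $\alpha_t=\min_{|u|\le1}\sigma'(\nu_t+u)\ge1/\kappa$. For any two arms,

$$f_t(x)-f_t(y)=\lambda\,(x-y)^\top\theta^\star\quad\text{for some }\lambda\in[\alpha_t,\min\{e^2\alpha_t,1/4\}].\tag{1}$$

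If $\pi_t$ is uniform on $k$ arms that include $x$ and $y$, define

$$C_t(x,y)=kY_t(\mathbf 1\{A_t=x\}-\mathbf 1\{A_t=y\})\in[-k,k].$$

Given everything up to the choice of $\nu_t$, its mean is $f_t(x)-f_t(y)$. We write $W(\mathcal A)=\max_{x,y\in\mathcal A}(x-y)^\top\theta^\star$.

## 4 Elimination with Few Arms per Round

None of the procedures below uses $\kappa$. Each stops when the horizon is reached.

### 4.1 Simplex elimination

**Algorithm 1 (finite sets).** Set $\mathcal A=\mathcal X$ and $L_1=\log(2dT^2/\delta)$. While $|\mathcal A|>1$, run a *race*:

1. Let $k$ be the affine dimension of $\mathcal A$. Choose $b_0,\dots,b_k\in\mathcal A$ spanning a simplex of maximum $k$-dimensional volume.
2. Sample uniformly from these arms until, after $n$ rounds of the race, $|\sum_tC_t(b_i,b_0)|>(d+1)\sqrt{2nL_1}$ for some $i$.
3. Delete $b_0$ if that sum is positive, and $b_i$ otherwise.

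Then play the remaining arm.

### 4.2 Sign queries

A query concerns an unknown unit vector $v^\star$, an unknown scale $w\in(0,1]$, and a chosen vector $z$. It should return a sign $\tau$ with $\tau z^\top v^\star\ge-\eta$. The slack $\eta$ allows us to perturb $z$ and so avoid exact ties.

A *probe* consists of $m\in\{2,3\}$ distinct arms $x^0,\dots,x^{m-1}$ and known vectors $z^1,\dots,z^{m-1}\in\mathbb B$ satisfying

$$(x^i-x^0)^\top\theta^\star=w\,(z^i)^\top v^\star,\qquad\|z^i-z\|_2\le\eta.$$

A law on probes is *$(\beta,s)$-spread*, for $\beta\ge1$ and $s\in(0,2]$, if

$$\Pr\big(\max_i|(z^i)^\top v|\le\gamma\big)\le(\beta\gamma)^s\quad\text{for all unit }v\text{ and all }\gamma>0.\tag{2}$$

Let $\gamma_{\min}$ be the largest power of $1/2$ with $(\beta\gamma_{\min})^s\le1/(8T)$. Put $\Gamma=\{1,1/2,\dots,\gamma_{\min}\}$ and $\ell=|\Gamma|$. Let $\mathcal N$ be a $(\gamma_{\min}/4)$-net of the unit sphere with at most $(9/\gamma_{\min})^d$ points, and set $L=\log(20T^3(\ell+1)|\mathcal N|)$.

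**Algorithm 2 (sign query).** In each round, draw a fresh probe and sample uniformly from its arms. For $v\in\mathcal N$, let $i_t(v)$ maximize $|(z_t^i)^\top v|$ and put $h_t(v)=(z_t^{i_t(v)})^\top v$. For $\gamma\in\Gamma$ and $\tau=\pm1$, the *cell* $I(v,\gamma,\tau)$ consists of the rounds of this query with $\gamma/2<\tau h_t(v)\le\gamma$. Stop and return $\tau$ as soon as some cell $I=I(v,\gamma,\tau)$ satisfies

$$\tau\sum_{t\in I}C_t\big(x_t^{i_t(v)},x_t^0\big)>m\sqrt{2|I|L}.$$

The *frozen* variant draws one probe and reuses it throughout the query.

### 4.3 Elimination on a convex body

**Algorithm 3 (convex bodies).** Set $\mathcal K=\mathcal X$, $\eta=1/(100d^2)$ and $J=\lceil\pi/\eta\rceil$. Repeat the following phase $\lceil\log_2T\rceil$ times, and then play any arm of $\mathcal K$.

1. **Normalization.** By John (1948), choose $x^0$ and an invertible $M$ with $x^0+M\mathbb B\subseteq\mathcal K\subseteq x^0+dM\mathbb B$. The unknowns are $w=\|M^\top\theta^\star\|_2$ and $v^\star=M^\top\theta^\star/w$.
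2. **Queries.** Query each $z=\frac12(\cos(k\pi/J)e_i+\sin(k\pi/J)e_j)$, for $i<j$ and $0\le k<J$, and call the answer $\tau_z$. A probe uses $m-1$ independent vectors $z+\eta\xi$, with $\xi$ uniform on $[-d^{-1/2},d^{-1/2}]^d$. Its arms are $x^0$ and the points $x^0+M(z+\eta\xi)$.
3. **Elimination.** Choose a unit $\hat v$ with $\tau_zz^\top\hat v\ge-\eta$ for all queries, or any unit vector if there is none. Keep the arms at which $\hat v^\top M^{-1}(x-x^0)$ is within $1/8$ of its maximum over $\mathcal K$.

## 5 Main Results

### 5.1 Finite action sets

**Theorem 1 (The threshold $d+1$).** *Let $|\mathcal X|=K$ and $N=\binom Kd$.*

*(i) Algorithm 1 is $(d+1)$-sparse. On every instance, with probability at least $1-\delta$, its regret is $O(d^2\sqrt{KT\log(dT/\delta)})$.*

*(ii) Every $d$-sparse learner has a $\kappa$-regular instance on which*

$$\Pr\Big(\mathbf{Regret}(T)\ge\frac{c\,\omega_0\,\bar\kappa\sqrt T}{N\sqrt{\log4N}}\Big)\ge\frac1{15N}.$$

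*(iii) Let $\mathcal X=\{e_j-\mathbf 1/K:j\le K\}$, so that $d=K-1$. For $m\le K/2$, every $m$-sparse learner has a $\kappa$-regular instance with $\mathbb E[\mathbf{Regret}(T)]\ge c\min\{\kappa\sqrt{KT},T\}$.*

**Discussion of Theorem 1.** The constant in (ii) can be very small, but it does not depend on $T$ or $\kappa$. Part (iii) shows that it need not be small.

Pairs attain both lower bounds when $\kappa$ is known. Given $\rho>0$, the successive tournament of Anonymous (2026, Algorithm I.1 and the proof of Corollary I.1) has regret $\tilde O(\kappa^2K/\rho)$ with high probability. It returns a set of score width at most $\rho/4$ that contains an optimal arm. Taking $\rho=\kappa\sqrt{K/T}$ and then playing any survivor gives $\tilde O(\kappa\sqrt{KT})$. On the simplex, this pairwise procedure is thus optimal up to logarithms among all $K/2$-sparse learners.

### 5.2 Pairs and triples

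**Theorem 2 (Lower bound for pairs).** *For every action set and every integer $1\le n\le\bar\kappa^{2/3}$, every $2$-sparse learner has a $\kappa$-regular instance on which*

$$\Pr\Big(\mathbf{Regret}(T)\ge c\,\omega_0\sqrt{\frac{nT}{\log4n}}\Big)\ge\frac1{15\sqrt n}.$$

**Theorem 3 (Convex bodies).** *Let $\mathcal X$ be a convex body and $1/T\le\delta\le1/16$. Then*

$$\mathfrak R_2(\delta)=\tilde\Theta\big(\sqrt T\min\{1/\delta,\bar\kappa^{1/3}\}\big),\qquad\mathfrak R_m(\delta)=\tilde\Theta(\sqrt T)\quad(m\ge3).$$

*The upper bounds hide a polynomial in $d$ and $\log T$. The lower bounds hide $\omega_0$ and at most a factor $\sqrt{\log T}$. Moreover, a $2$-sparse learner has expected regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ on every instance.*

**Discussion of Theorems 2 and 3.** A learner can keep one random pair until it is resolved. This works on average, but with probability about $\delta$ the pair is within $\delta$ of a tie and costs $\sqrt T/\delta$. Alternatively, the learner can keep changing pairs, and then some of its rounds are nearly tied on every run. The theorems show that the better of these two strategies is optimal. In particular, without a slope bound, no pairwise learner has regret $\sqrt T\,\mathrm{polylog}(T/\delta)$.

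**Proof sketch.** Let $g_t$ be the score width of the arms offered at round $t$. With slope $a_t$, that round costs about $a_t$ and reveals about $a_t^2g_t^2$ nats. The adversary takes $a_t=\min\{1,\epsilon^2/g_t^2\}$, so that it makes the link steep only when the offered arms are nearly tied. If a fraction $\gamma^s$ of rounds has $g_t\le\gamma$, with $s<2$, the total cost is about $T\epsilon^s$ and the information is about $T\epsilon^{2+s}$. Keeping the information bounded gives regret $T^{2/(2+s)}$. Finite sets with $m\le d$ correspond to $s=0$. On a convex body, pairs give $s=1$ and triples give $s=2$, where the loss disappears up to logarithms.

The rigorous lower bound must also handle learners that concentrate on a few pairs, which Lemma B.3 does. The upper bound charges each dyadic range of $g_t$ to its own test (Lemma A.1).

**Remark 1 (Finite discretizations).** At a given horizon, the upper bounds of Theorem 3 also hold on a $T^{-3}$-net of the body, for which $\log K=O(d\log T)$. Round each arm to the net. The rounded and unrounded runs can be coupled so that all rewards agree with probability at least $1-T^{-2}/4$, and the regret then increases by at most one. Theorem 2 applies to the net directly.

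### 5.3 Intermediate rates

**Theorem 4 (Every exponent occurs).** *For every $s\in(0,1)$ there is a compact $\mathcal X_s\subset\mathbb R^2$ such that, for all large $T$ and all $\kappa\in[30,\infty]$,*

$$\mathfrak R_2(1/T)=\tilde\Theta\big(\bar\kappa^{(2-s)/(2+s)}\sqrt T\big),$$

*with hidden factors depending only on $s$ and $\log T$.*

**Discussion of Theorem 4.** The set is a triangle's vertices together with a Cantor set of dimension $s$ inside the triangle. The added arms are never optimal. They help only by making ties harder to arrange, and they lower the regret from linear to $\tilde O(T^{2/(2+s)})$ when $\kappa=\infty$.

### 5.4 A requirement on all learners

Let $\Sigma_t$ be the covariance matrix of $\pi_t$. The *null instance* has $\theta^\star=0$ and $\nu_t\equiv0$.

**Theorem 5 (Exploration in almost every round).** *Let $\kappa\ge\max\{30,\sqrt T\}$, let $v$ be a unit vector, and let $R>0$. Suppose that a learner, with any support size, satisfies*

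$$\sum_{t=1}^T\min\Big\{1,\frac1{R\,v^\top\Sigma_tv}\Big\}\ge R$$

*with probability at least $1/2$ on the null instance, where $1/0=\infty$. Then on some $\kappa$-regular instance its regret is at least $c\,\omega(v)R$ with probability at least $1/30$.*

**Discussion of Theorem 5.** The displayed inequality holds whenever, for some $k\ge R$, at least $k$ rounds have $v^\top\Sigma_tv\le k/R^2$. Taking $k=R$ shows that a $\kappa$-free $\sqrt T$ learner can typically neglect a given direction in only about $\sqrt T$ rounds of the null instance. Taking $k=T/2$ shows that regret $\sqrt{dT}$ requires $v^\top\Sigma_tv\gtrsim\omega(v)^2/d$ in half of the rounds. This is the variance guaranteed by the centered G-optimal design of `LE-SGLB`. It is not enough to reach that design by averaging different announced distributions over time.

## 6 Conclusion

For logistic SGLBs whose shifts can react to the sampling distribution, a $\kappa$-free high-probability rate requires exactly $d+1$ arms per round on finite sets and three on convex bodies. The spanning designs of `LE-SGLB` therefore cannot be replaced by its pairwise tests. We have not optimized the dependence on $d$ and $K$ in the upper bounds, and Algorithm 2 runs exponentially many tests in $d$. An efficient three-arm algorithm and a formula for the rate on arbitrary compact sets remain open.

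# Appendix

## A Proofs of the Upper Bounds

We assume $\theta^\star\neq0$, since otherwise there is no regret. We use the Azuma–Hoeffding inequality in the following form. Take the first $n$ comparisons from a sequence of rounds, each selected before its arm is drawn. If they lie in $[-k,k]$, their sum differs from the sum of their conditional means by more than $k\sqrt{2nL}$ with probability at most $2e^{-L}$.

### A.1 Proof of Theorem 1(i)

Take a union bound over the starting time of a race, its length $n$, and the index $i$. With probability at least $1-\delta$, every sum in Algorithm 1 is within $(d+1)\sqrt{2nL_1}$ of the sum of its conditional means. On this event, (1) shows that each deleted arm is strictly worse than another arm. Hence $\mathcal A$ always contains an optimal arm.

Fix a race and let $g=\max_i|(b_i-b_0)^\top\theta^\star|$. Each $x\in\mathcal A$ can be written as $x=b_0+\sum_{i=1}^k\lambda_i(b_i-b_0)$. By Cramer's rule, $|\lambda_i|$ is the factor by which the volume changes when $x$ replaces $b_i$. Thus $|\lambda_i|\le1$ and $W(\mathcal A)\le2dg$.

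If the race has not stopped after $n$ rounds, then (1) gives $g\sum_t\alpha_t\le2(d+1)\sqrt{2nL_1}$. Each round costs at most $e^2\alpha_tW(\mathcal A)$, and the last round costs at most one. A race of length $n$ therefore costs at most $1+4e^2d(d+1)\sqrt{2nL_1}$. There are at most $\min\{K,T\}$ races, with total length at most $T$. Cauchy–Schwarz completes the proof. □

### A.2 Analysis of a sign query

**Lemma A.1 (Correctness and cost).** *Suppose a learner runs sign queries with $(\beta,s)$-spread probes on a $\kappa$-regular instance. With probability at least $1-1/(4T)$, the following hold for all queries.*

*(a) Any returned sign satisfies $\tau z^\top v^\star\ge-\eta$.*

*(b) If a query has not stopped after $n$ rounds, then*

$$w\sum_{t\le n}\alpha_t\le C_s\,\ell\beta\sqrt{LT}\;\bar\kappa^{(2-s)/(2+s)}.$$

*Now suppose that at most $Q$ frozen queries are run, with $m=2$ and $s=1$, and let $\delta\in(0,1]$. With probability at least $1-1/(4T)-\delta/2$, (a) holds, and (b) holds with right-hand side $96Q\beta\sqrt{LT}/\delta$.*

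*Proof.* Rounds are indexed within a query. Put $\gamma_0=8^{-1/s}/\beta$, so that $\gamma_0\ge\gamma_{\min}$.

**1. The good event.** We require the sum in every cell $I$ to be within $m\sqrt{2|I|L}$ of the sum of its conditional means at all times. For fresh probes we also require

$$\#\{t\le n:|h_t(v)|\le\gamma\}\le2n(\beta\gamma)^s+L\tag{3}$$

for all $n$, all $v\in\mathcal N$ and all $\gamma\in\Gamma\cup\{\gamma_0\}$. A binomial count $X$ satisfies $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$. By (2), each instance of (3) thus fails with probability at most $e^{-L}$. A union bound over starting times, counts, $v$, $\gamma$ and $\tau$ gives total failure probability at most $5T^2(\ell+1)|\mathcal N|e^{-L}=1/(4T)$.

**2. Correctness.** When a cell triggers the stopping rule, its conditional means, multiplied by $\tau$, have a positive sum. By (1), $\tau(z_t^i)^\top v^\star>0$ for some $t$ and $i$. Since $\|z_t^i-z\|_2\le\eta$, this proves (a).

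**3. The cost of one level.** Choose $\bar v\in\mathcal N$ within $\gamma_{\min}/4$ of $v^\star$, and suppose the query has not stopped after $n$ rounds. For $t\in I=I(\bar v,\gamma,\tau)$ we have $\tau(z_t^{i_t(\bar v)})^\top v^\star\ge\gamma/4$. Therefore

$$\frac{w\gamma}4\sum_{t\in I}\alpha_t\le2m\sqrt{2|I|L}.$$

Let $n_\gamma$ count the rounds in the two cells $I(\bar v,\gamma,\pm1)$, and let $M_\gamma$ be the sum of $w\alpha_t$ over those rounds. Since $m\le3$,

$$M_\gamma\le\min\big\{wn_\gamma,\ 48\sqrt{Ln_\gamma}/\gamma\big\}.\tag{4}$$

**4. The length of the query.** If $n\ge4L$, then (3) shows that at least $n/2$ rounds have $|h_t(\bar v)|>\gamma_0$. These rounds lie in levels $\gamma>\gamma_0$. Summing (4) over those levels and using $\alpha_t\ge1/\kappa$ gives $wn/(2\kappa)\le96\sqrt{Ln}/\gamma_0$. If $n<4L$, then $w\sqrt n\le2\sqrt L$. We also have $w\sqrt n\le\sqrt T$. In all cases,

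$$w\sqrt n\le C_s\beta\sqrt L\,\bar\kappa.\tag{5}$$

**5. Summing the levels.** If $n_\gamma\le2L$, then $M_\gamma\le\min\{2L,T\}\le\sqrt{2LT}$. The same bound covers the rounds outside all cells of $\bar v$, since (3) at $\gamma_{\min}$ shows that there are at most $2L$ of them.

If $n_\gamma>2L$, then (3) gives $n_\gamma\le4n(\beta\gamma)^s$. Hence

$$M_\gamma\le\min\big\{4wn(\beta\gamma)^s,\ 96\beta\sqrt{Ln}\,(\beta\gamma)^{s/2-1}\big\}.$$

Take the geometric mean of these two bounds, with weight $q=(2-s)/(2+s)$ on the first. The powers of $\beta\gamma$ cancel, and we obtain

$$M_\gamma\le96\sqrt n\,(w\sqrt n)^q(\beta\sqrt L)^{1-q}.$$

Substituting (5) and summing over $\Gamma$ proves (b).

**6. Frozen probes.** Steps 2 and 3 are unchanged. Put $\gamma_1=\delta/(2Q\beta)$. The vector $\bar v$ is determined before the probe is drawn. By (2), with probability at least $1-\delta/2$, every query has $|h_1(\bar v)|>\gamma_1$.

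If $\gamma_1\ge\gamma_{\min}$, all rounds of a query lie in one cell of $\bar v$ with $\gamma>\gamma_1$, and (4) gives the claim. If $\gamma_1<\gamma_{\min}$, the claimed bound exceeds $T$ and is trivial. □

### A.3 Proof of the upper bounds in Theorem 3

**Lemma A.2 (Signs determine the direction).** *If two unit vectors $v,v'$ are both consistent with all answers in a phase of Algorithm 3, then $\|v-v'\|_2\le1/(16d)$.*

*Proof.* Let $p,p'$ be the projections of $v,v'$ on a coordinate plane. Any unit vector $u$ in this plane is within $\eta/2$ of $2\tau_zz$ or of $-2\tau_zz$ for some query $z$. In the first case $u^\top p'\ge-3\eta$, and in the second $u^\top p\le3\eta$. Thus $\min\{u^\top p,-u^\top p'\}\le3\eta$ for every such $u$.

It follows that the segment from $p$ to $-p'$ comes within $3\eta$ of the origin. Otherwise the direction of its nearest point would violate the last inequality. After exchanging $p$ and $p'$ if necessary, we get $\|p-\varrho p'\|_2\le6\eta$ for some $\varrho\in[0,1]$. Hence $|\det(p,p')|\le6\eta$ and $p^\top p'\ge-6\eta$.

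Summing over coordinate planes, and using Lagrange's identity for the first bound, gives

$$1-(v^\top v')^2\le18d^2\eta^2,\qquad v^\top v'\ge-3d\eta.$$

These bounds force $v^\top v'>0$. Therefore $\|v-v'\|_2^2\le2(1-(v^\top v')^2)\le36d^2\eta^2$, and $6d\eta\le1/(16d)$. □

We now analyze Algorithm 3. In each phase, $2w\le W(\mathcal K)\le2dw$. Since $W(\mathcal K)\le2$, we have $w\le1$.

Any unit $v$ has a coordinate of absolute value at least $d^{-1/2}$. Conditioning on the other coordinates of $\xi$ gives $\Pr(|(z+\eta\xi)^\top v|\le\gamma)\le d\gamma/\eta$. The probes are therefore $(d/\eta,\,m-1)$-spread.

Work on the event of Lemma A.1. Then $v^\star$ is consistent with all answers, so $\|\hat v-v^\star\|_2\le1/(16d)$. For $x\in\mathcal K$, the vector $y=M^{-1}(x-x^0)$ has norm at most $d$, so $|y^\top(\hat v-v^\star)|\le1/16$. An optimal arm thus survives elimination, and every survivor has score gap at most $w/4\le W(\mathcal K)/8$. The surviving set is again a convex body. After the last phase its width is at most $2/T$, so the remaining rounds cost at most one in total.

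There are $Q=O(d^4\log T)$ queries. Each costs at most $1+2e^2d\,w\sum_t\alpha_t$, where the sum excludes its last round. Since $\beta$, $\ell$ and $L$ are polynomial in $d$ and $\log T$, Lemma A.1 gives, up to such polynomial factors:

- regret $\sqrt T$ for $m=3$;
- regret $\bar\kappa^{1/3}\sqrt T$ for $m=2$ with fresh probes;
- regret $\sqrt T/\delta$ for $m=2$ with frozen probes.

Each bound fails with probability at most $\delta$ when $\delta\ge1/T$.

The frozen algorithm does not use $\delta$. It therefore satisfies $\Pr(\mathbf{Regret}(T)>H/\delta)\le\delta$ for all $\delta\in[1/T,1]$, with $1\le H=\tilde O(\mathrm{poly}(d)\sqrt T)$. Integrating this tail up to $T$ gives expected regret at most $H(1+\log T)$. □

## B Proofs of the Lower Bounds

We may assume that $\kappa$ is finite, since $\kappa=\infty$ can be replaced by $\max\{30,\sqrt T\}$. Let $\mathbb P_0$ be the law of the transcript $(\pi_t,A_t,Y_t)_{t\le T}$ on the null instance. For a distribution $\pi$ with covariance $\Sigma(\pi)$, define

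$$g_v(\pi)=\max_{x,y\in\operatorname{supp}\pi}(x-y)^\top v\le2.$$

### B.1 Hard instance construction

**Lemma B.1 (Masking).** *Fix a learner, a unit vector $v$, and a measurable function $a$ from distributions to $[0,1]$. Let $U>0$ and $p\in(0,1]$ satisfy $\mathbb P_0(\sum_ta(\pi_t)\ge U)\ge p$. Let $\epsilon\ge0$, and suppose that one of the following conditions holds for all distributions the learner can announce:*

*(a) $a(\pi)\,g_v(\pi)^2\le\epsilon^2$;*

*(b) $a(\pi)\,v^\top\Sigma(\pi)v\le\epsilon^2$, and $p=1/2$.*

*If $0<r\le1/2$ and*

$$r^2\big(\epsilon^2U+T/\kappa^2\big)\le\frac{10^{-5}}{\log(4/p)},\tag{6}$$

*then there is a $\kappa$-regular instance, with $\theta^\star\in\{rv,-rv\}$ and a deterministic rule for the shifts, on which*

$$\Pr\big(\mathbf{Regret}(T)\ge r\,\omega(v)U/60\big)\ge p/15.$$

*Proof.* **1. The shifts.** Define

$$a_t=\min\Big\{a(\pi_t),\ U-\sum_{k<t}a_k\Big\},\qquad\lambda_t=\max\{a_t/4,\ e^2/\kappa\}.$$

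Then $\sum_ta_t=\min\{U,\sum_ta(\pi_t)\}$. Since $\kappa\ge30>4e^2$, we have $\lambda_t\le1/4$, so there is $b_t\ge0$ with $\sigma'(b_t)=\lambda_t$.

Let $\bar x_t$ be the mean of $\pi_t$, and let $\xi_1,\dots,\xi_T$ be independent uniform signs. For $\theta^\star=\pm rv$, set

$$\nu_t=\xi_tb_t-\bar x_t^\top\theta^\star.$$

For either value of $\xi_t$ and all $|u|\le1$,

$$\sigma'(\nu_t+u)\ge e^{-2}\lambda_t\ge\max\{1/\kappa,\ a_t/(4e^2)\}.\tag{7}$$

In particular, the instance is $\kappa$-regular.

**2. An event with large regret.** Let $G_\pm(x)=\max_{y\in\mathcal X}(y-x)^\top(\pm rv)$ be the two score gaps. They satisfy $G_+(x)+G_-(x)=r\omega(v)$. Define the transcript events

$$E_\pm=\Big\{\sum_ta_tG_\pm(A_t)\ge r\omega(v)U/2\Big\}.$$

Their union contains $\{\sum_ta(\pi_t)\ge U\}$. Hence one of them, say $E$, has $\mathbb P_0(E)\ge p/2$. Give $\theta^\star$ the corresponding sign. By (7), on $E$ the regret is at least $r\omega(v)U/(8e^2)\ge r\omega(v)U/60$, whatever the signs $\xi_t$.

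**3. The observable law.** Let $\mathbb P$ be the transcript law averaged over the signs, and put $u_t=(A_t-\bar x_t)^\top\theta^\star$, so that $|u_t|\le1$. The sign $\xi_t$ is independent of the earlier transcript, of $\pi_t$ and of $A_t$. Given these, $Y_t$ has mean $\frac12+\Delta_t$, where

$$\Delta_t=\tfrac12\big[\sigma(b_t+u_t)+\sigma(-b_t+u_t)\big]-\tfrac12.$$

This expression vanishes at $u_t=0$, and $\sigma'$ is even. Therefore $|\Delta_t|\le e\lambda_t|u_t|$ and $|\Delta_t|\le1/4$.

Under (a), we have $|u_t|\le rg_v(\pi_t)$ and $a_t^2g_v(\pi_t)^2\le a_t\epsilon^2$. Thus every transcript satisfies

$$\sum_t\Delta_t^2\le e^2r^2\Big(\frac{\epsilon^2U}{16}+\frac{4e^4T}{\kappa^2}\Big)\le V:=\frac1{60\log(4/p)},\tag{8}$$

where the last step uses (6). Under (b), the conditional mean of $u_t^2$ is $r^2v^\top\Sigma(\pi_t)v$, and the same calculation gives $\mathbb E_0\sum_t\Delta_t^2\le V$.

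**4. Change of measure.** Under (a), put $\zeta_t=2Y_t-1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log\frac{d\mathbb P}{d\mathbb P_0}=\sum_t\log(1+2\Delta_t\zeta_t)\ge2\sum_t\Delta_t\zeta_t-4V.$$

Under $\mathbb P_0$, each $\zeta_t$ is a fresh uniform sign. The exponential supermartingale inequality and (8) give

$$\mathbb P_0\Big(\sum_t\Delta_t\zeta_t\le-\tfrac12\Big)\le e^{-1/(8V)}\le p/4.$$

Since $4V\le1/4$, we conclude that $\mathbb P(E)\ge e^{-5/4}(p/2-p/4)\ge p/15$.

Under (b), use $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$ for $|\Delta|\le1/4$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P)\le\sqrt{2V}\le1/5$. Hence $\mathbb P(E)\ge1/20\ge p/15$.

Finally, some fixed sign sequence gives $E$ at least its average probability. Fixing that sequence makes the shift rule deterministic. □

Every learner satisfies condition (a) with $a\equiv1$, $\epsilon=2$, $U=T$ and $p=1$. Taking $r=c/\sqrt T$ gives

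$$\mathfrak R_m(\delta)\ge c\,\omega_0\sqrt T\qquad\text{for all }m\text{ and all }\delta\le1/16.\tag{9}$$

**Proof of Theorem 5.** Apply Lemma B.1(b) with $a(\pi)=\min\{1,1/(R\,v^\top\Sigma(\pi)v)\}$, $\epsilon^2=1/R$ and $U=R$. Then $\epsilon^2U+T/\kappa^2\le2$, so (6) holds with a universal constant $r$. □

### B.2 Proof of Theorem 1(ii) and (iii)

**Lemma B.2 (Covering by ties).** *Let $v_1,\dots,v_N$ be unit vectors, and let $\epsilon^2\le N/\bar\kappa^2$. Suppose every $\pi$ supported on at most $m$ arms has $g_{v_j}(\pi)\le\epsilon$ for some $j$. Then every $m$-sparse learner has a $\kappa$-regular instance on which*

$$\Pr\Big(\mathbf{Regret}(T)\ge\frac{c\,\omega_0\,\bar\kappa\sqrt T}{N\sqrt{\log4N}}\Big)\ge\frac1{15N}.$$

*Proof.* Let $a^{(j)}(\pi)=\mathbf 1\{g_{v_j}(\pi)\le\epsilon\}$. On every transcript, some $j$ has $\sum_ta^{(j)}(\pi_t)\ge T/N$. Hence some fixed $j$ has this property with $\mathbb P_0$-probability at least $1/N$.

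Apply Lemma B.1(a) with $U=T/N$ and $p=1/N$. Since $\epsilon^2U+T/\kappa^2\le2T/\bar\kappa^2$, we may take $r^2=10^{-5}\bar\kappa^2/(2T\log4N)$. This is at most $1/4$ because $\bar\kappa^2\le T$. □

**Proof of (ii).** The differences of any $d$ arms span at most $d-1$ dimensions. Choose a unit vector orthogonal to them for each of the $\binom Kd$ sets of $d$ arms, and apply Lemma B.2 with $\epsilon=0$. □

**Proof of (iii).** Write $x_j=e_j-\mathbf 1/K$, and put $r=\min\{1,\kappa\sqrt{K/T}/120\}$. Instance $j$ has $\theta^\star=rx_j$. Its shift is $r/K$ when $x_j\notin\operatorname{supp}\pi_t$. Otherwise its shift is $r/K+\xi_tb$, where $\sigma'(b)=e^2/\kappa$ and $\xi_t$ is a fresh uniform sign. As in (7), this instance is $\kappa$-regular.

Let $\mathbb P_j$ be its transcript law averaged over the signs. Every arm other than $x_j$ has mean $1/2$. Whenever $x_j$ is played, its mean is $1/2+\Delta$ with $0<\Delta\le\min\{e^3r/\kappa,1/4\}$. If $N_j$ counts the plays of $x_j$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4e^6r^2\mathbb E_0[N_j]/\kappa^2$. By Pinsker's and Jensen's inequalities,

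$$\frac1K\sum_j\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{\frac{2e^6r^2T}{K\kappa^2}}\le\frac14.$$

Let $H_j\le T$ count the rounds whose support omits $x_j$. Sparsity gives $\frac1K\sum_jH_j\ge T/2$, and therefore $\frac1K\sum_j\mathbb E_j[H_j]\ge T/4$. On instance $j$, each such round costs $\sigma(r)-1/2\ge r/5$. Some $j$ and some fixed sign sequence thus give expected regret at least $rT/20$. □

### B.3 Proof of Theorem 2 and the lower bounds in Theorem 3

Let $D$ denote cyclic distance on $\mathbb Z_n$.

**Lemma B.3 (Many directions are often nearly tied).** *For any $k_1,\dots,k_T\in\mathbb Z_n$, at least $\sqrt n$ indices $j\in\mathbb Z_n$ satisfy*

$$U_j:=\sum_{t=1}^T\frac1{(1+D(j,k_t))^2}\ge\frac T{3n}.$$

*Proof.* Call such indices heavy and the others light. Suppose there are $h<\sqrt n$ heavy indices, so that a light index exists. Partition the cycle into runs, each consisting of a light index $j$ and the $h_j\ge0$ consecutive heavy indices that follow it.

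Every element of this run is within distance $h_j$ of $j$. The number of $t$ with $k_t$ in the run is therefore at most $(1+h_j)^2U_j<(1+h_j)^2T/(3n)$. Since $\sum_jh_j=h$,

$$T<\frac T{3n}\sum_{j\text{ light}}(1+h_j)^2\le\frac T{3n}(n+h+h^2)\le T,$$

which is a contradiction. □

**Proof of Theorem 2.** Let $v_j=\cos(j\pi/n)e_1+\sin(j\pi/n)e_2$ for $0\le j<n$. Suppose $\pi$ is supported on $\{x,y\}$, where $x=y$ is allowed. Choose $\psi\in[0,\pi)$ such that $x-y$ is orthogonal to $\cos\psi\,e_1+\sin\psi\,e_2$, and put $k(\pi)=\lfloor n\psi/\pi\rfloor$. Then

$$g_{v_j}(\pi)\le2\,|\sin(j\pi/n-\psi)|\le\frac{2\pi}n\big(1+D(j,k(\pi))\big).$$

So $a^{(j)}(\pi)=(1+D(j,k(\pi)))^{-2}$ satisfies condition (a) of Lemma B.1 with $v=v_j$ and $\epsilon=2\pi/n$.

Lemma B.3 applies to every transcript. Averaging under $\mathbb P_0$ gives a fixed $j$ with

$$\mathbb P_0\Big(\sum_ta^{(j)}(\pi_t)\ge\frac T{3n}\Big)\ge\frac1{\sqrt n}.$$

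Take $U=T/(3n)$ and $p=1/\sqrt n$. Since $n^3\le\kappa^2$, we have $\epsilon^2U+T/\kappa^2\le15T/n^3$. Thus

$$r^2=\frac{10^{-5}n^3}{15T\log4n}$$

satisfies (6), and $r\le1/2$ because $n^3\le T$. Lemma B.1 gives regret at least $r\omega_0T/(180n)=c\,\omega_0\sqrt{nT/\log4n}$ with probability at least $1/(15\sqrt n)$. □

**Lower bounds in Theorem 3.** For $m\ge3$, use (9). For $m=2$, apply Theorem 2 with $n=\lfloor\min\{(16\delta)^{-2},\bar\kappa^{2/3}\}\rfloor\ge1$. Then $1/(15\sqrt n)>\delta$, and $\sqrt n$ is within a constant factor of $\min\{1/\delta,\bar\kappa^{1/3}\}$. □

## C Proof of Theorem 4

**The action set.** Put $\varrho=2^{-1/s}<1/2$ and

$$\mathcal C=\Big\{(1-\varrho)\sum_{k\ge0}\varepsilon_k\varrho^k:\varepsilon_k\in\{0,1\}\Big\}\subset[0,1].$$

Give $\mathcal C$ the law induced by independent uniform digits. At level $k$, it is covered by $2^k$ intervals of length $\varrho^k$. Each has mass $2^{-k}$, and they are separated by at least $(1-2\varrho)\varrho^{k-1}$. Consequently, for $0<\epsilon\le1$, the set $\mathcal C$ is covered by $C_s\epsilon^{-s}$ intervals of length $\epsilon$, and any interval of length $\epsilon$ has mass at most $C_s\epsilon^s$.

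Let $p_0=(0,1)$, $p_1=(\sqrt3/2,-1/2)$, $p_2=(-\sqrt3/2,-1/2)$ and $y(u)=(u/10,0)$. Define

$$\mathcal X_s=\{p_0/2,\ p_1/2,\ p_2/2\}\cup\{y(u)/2:u\in\mathcal C\}.$$

This set has $\omega_0=3/4$ and diameter less than one.

**Lower bound.** Four unit vectors suffice to tie every pair of vertices and every pair of Cantor arms exactly. For the remaining pairs, cover $\mathcal C$ by intervals of length $\epsilon$, and choose a point $u_0\in\mathcal C$ in each. A unit vector orthogonal to $p_i-y(u_0)$ ties $p_i/2$, to within $\epsilon$, with every Cantor arm from that interval.

The covering hypothesis of Lemma B.2 therefore holds with $N=\lceil C_s\epsilon^{-s}\rceil$ and $C_s\ge1$, repeating vectors if necessary. Take $\epsilon=\bar\kappa^{-2/(2+s)}$. Then $\epsilon^2=\epsilon^{-s}/\bar\kappa^2\le N/\bar\kappa^2$, and $\bar\kappa/N$ is of order $\bar\kappa^{(2-s)/(2+s)}$. Moreover $N\le C_sT^{1/3}$, so $1/(15N)>1/T$ for large $T$. Lemma B.2 gives the claimed lower bound.

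**Upper bound.** Put $w=\|\theta^\star\|_2$, $v^\star=\theta^\star/w$ and $\eta=1/20$. For $i=0,1,2$, query $z=p_i/2$. A probe draws $u$ from the Cantor law and uses $x^1=p_i/2$, $x^0=y(u)/2$ and $z^1=x^1-x^0$.

We check (2). If $|v_1|\ge1/4$, the event $|(z^1)^\top v|\le\gamma$ confines $u$ to an interval of length at most $160\gamma$. If $|v_1|<1/4$, then $|(p_i-y(u))^\top v|>1/5$, because the second coordinate of $p_i$ has absolute value at least $1/2$. The event is then empty for $\gamma\le1/10$. The probes are thus $(C_s,s)$-spread.

Each round of a query costs at most $e^2w\alpha_t$. By Lemma A.1, with probability at least $1-1/(4T)$, the three queries cost $\tilde O(\bar\kappa^{(2-s)/(2+s)}\sqrt T)$ and their answers satisfy $\tau_i\,p_i^\top v^\star\ge-1/10$.

Every unit vector $v$ has $\min_ip_i^\top v\le-1/2$ and $\max_ip_i^\top v\ge1/2$. The first inequality forces $\tau_i=-1$ for some $i$. For this $i$ we have $p_i^\top v^\star\le1/10$, so the second inequality shows that $p_i/2$ is not optimal. No Cantor arm is optimal either, since $y(u)^\top v^\star\le1/10$.

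One of the other two vertices is therefore optimal. Run Algorithm 1 on these two arms with $\delta=1/(2T)$. It is $2$-sparse there, and by Appendix A.1 it adds $O(\sqrt{T\log T})$ regret. The total failure probability is below $1/T$. □
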